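# Sharp limits on the subsample size for data-dependent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lever, Diethe and Shawe-Taylor (2011) accelerate semi-supervised kernels by building a graph on all $n$ data points while measuring functions at only $\widehat n$ of them. We show that measuring more points eventually destroys the kernel. For the $p$-th power of a sparse graph Laplacian on uniform data in the $d$-torus, a random subsample yields the intended Sobolev-regularized kernel when
$$n^{1-2p/\bar d}\ll\widehat n\ll n^{1-2(p-1)/\bar d},\qquad \bar d=\max\{d,2p\},$$
and both exponents are exact. For $2p\ge d$ the ceiling is $n^{1/p}$. Above the ceiling the kernel collapses to a constant. Thus for $p\ge2$ the subsampled kernel can be consistent although the exact kernel it approximates is not. A ceiling persists however the subsample is chosen, but adding a multiple of the identity to one matrix removes it.

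## 1 Introduction

A graph regularizer can be absorbed into a kernel, making unlabeled data available to any kernel method (Sindhwani et al., 2005). Lever et al. (2011) reduce the cost of this step. They record a function on a subsample, extend these values to the whole graph with least energy, and charge the function that energy. Their algorithm covers powers of the Laplacian, which Zhou and Belkin (2011) proposed as graph versions of Sobolev norms. Taking the whole sample recovers the exact kernel, so the subsample size appears to trade only time against accuracy.

Work on learning with hard label constraints explains why the subsample must not be too small. Calder et al. (2020) found the minimal labeling rate for the Laplacian itself. For its powers with finitely many labels, Dunlop et al. (2018) give conditions for degeneracy and Weihs and Thorpe (2023) give conditions for consistency. At the other extreme, Green et al. (2021) bound the higher-order graph energy of a smooth function on the whole sample, provided the degree grows polynomially. To our knowledge, no upper threshold on the number of measured points has been identified.

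We find this threshold, together with the lower one, for every power, every dimension $d\ge2$, and degrees from polylogarithmic to polynomial. The mechanism is that a smooth function differs from a low-energy graph function by a small rough term, called a corrector in homogenization theory (see Armstrong and Venkatraman, 2023). An interpolant pinned at few points can absorb this term cheaply. One pinned at many points has to fit it as if it were noise. The damage done by interpolating noisy labels in Sobolev spaces is known (e.g. Karhadkar et al., 2026). Here the values are exact and the noise comes from the graph.

We also prove a ceiling that holds for all subsamples simultaneously, and we show that the failure is more than an error of scale.

### 1.1 Preliminaries

Fix integers $d\ge2$ and $p\ge1$, and an arbitrarily small $b>0$. The points $x_1,\dots,x_n$ are independent and uniform on $\mathcal X=\mathbb R^d/\mathbb Z^d$. Write $i\sim j$ if $i\ne j$ and $|x_i-x_j|\le r$, and put $k=nr^d$. The subsample is an index set $T$ of size $\widehat n$. Unless stated otherwise it is uniform and independent of the points. We assume throughout that
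$$k\ge\log^7n,\qquad r\le n^{-b},\qquad n^b\le\widehat n\le n.$$
The Laplacian, scaled to approximate $-\Delta$, is
$$(Lf)_i=\frac{c_d}{kr^2}\sum_{j\sim i}(f_i-f_j),\qquad c_d=\frac{2(d+2)}{\operatorname{vol}\{|x|\le1\}}.$$

On $\mathbb C^n$ we use $\langle f,g\rangle=\frac1n\sum_i\bar f_ig_i$, its norm $\|f\|$, and
$$\|f\|_1=\frac1n\sum_i|f_i|,\qquad \|f\|_\infty=\max_i|f_i|,\qquad \|f\|_T^2=\frac1{\widehat n}\sum_{i\in T}|f_i|^2.$$
In these expressions a function on $\mathcal X$ stands for its vector of sample values. The indicator of vertex $i$ is $\mathbf 1_i$. Let $e_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x}$ for $\xi\in\mathbb Z^d$, and let $\chi_1,\dots,\chi_d$ be the $e_\xi$ with $\xi$ a coordinate vector. Put $V_B=\operatorname{span}\{e_\xi:|\xi|\le B\}$.

Constants $c,C$ do not depend on $n$ or $B$. We write $X\lesssim Y$ for $X\le(B\log n)^CY$, with $B=1$ when no bandwidth is in use. "W.h.p." means with probability tending to one. "W.o.p." means that the failure probability decays faster than every power of $n$.

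Tile $\mathcal X$ by cubical *cells* whose side $\ell_0$ is a power of two in $(r/(4\sqrt d),r/(2\sqrt d)]$. Points in equal or face-adjacent cells are neighbours. Let $\mathcal G$ be the event that every cell holds between half and twice its expected number of points, so $\Pr(\mathcal G^c)\le2ne^{-ck}$. On $\mathcal G$ all degrees lie in $[ck,Ck]$ and $\|L\|\le Cr^{-2}$.

## 2 Review of subsampled kernels

Our regularizer is the iterated Laplacian with a ridge term,
$$Q=\tfrac1n(I+L)^p,\qquad \|f\|_Q^2=f^*Qf=\langle f,(I+L)^pf\rangle.$$
Fix $\eta>0$ and a $C^\infty$ base kernel $K$, such as the periodic Gaussian, with reproducing kernel Hilbert space $\mathcal H_K$.

**Theorem 2.1** (Lever et al., 2011, equation (6) and Theorem 3.2)**.** *Let $\widehat Q=(Q^{-1}|_{T\times T})^{-1}$ and $\widehat h=h|_T$. Then*
$$\widehat{\rm reg}(h):=\widehat h^*\widehat Q\,\widehat h=\min\{\|f\|_Q^2:\ f=h\text{ on }T\}.$$
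*With the squared norm $\|h\|_K^2+\eta\,\widehat{\rm reg}(h)$, the space $\mathcal H_K$ has reproducing kernel*
$$\breve K(x,x')=K(x,x')-\eta\,\widehat k_x^\top(I+\eta\widehat Q\widehat K)^{-1}\widehat Q\,\widehat k_{x'},$$
*where $\widehat k_x=(K(x_i,x))_{i\in T}$ and $\widehat K$ is the Gram matrix on $T$.*

For $\widehat n=n$ this is the kernel of Sindhwani et al. (2005). Extending by zero shows that on $\mathcal G$, for every $T$,
$$\widehat{\rm reg}(h)\le Cr^{-2p}\,\frac{\widehat n}{n}\,\|h\|_T^2.\tag{1}$$

The intended limit of the regularizer is the Sobolev energy
$$\mathcal E(h)=\sum_\xi(1+4\pi^2|\xi|^2)^p|c_\xi|^2,\qquad h=\sum_\xi c_\xi e_\xi.$$
The intended kernel $K_\eta$ is that of $\mathcal H_K$ with the squared norm $\|h\|_K^2+\eta\,\mathcal E(h)$.

## 3 A window for the subsample size

The outcome depends on two numbers,
$$\Gamma=\min\Big\{\widehat n^{2p/d},\ r^{-2p}\frac{\widehat n}{n}\Big\},\qquad \sigma=\frac r{\sqrt k}.$$
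We also consider the modified matrix $\widehat Q_\sigma=(Q^{-1}|_{T\times T}+\sigma\widehat nI)^{-1}$. By the usual ridge regression identity its quadratic form is
$$\widehat{\rm reg}_\sigma(h)=\min_f\big\{\|f\|_Q^2+\sigma^{-1}\|f-h\|_T^2\big\}\le\widehat{\rm reg}(h).$$

**Theorem 3.1.** *The following limits hold in probability, uniformly on $\mathcal X\times\mathcal X$.*

1. *If $\Gamma\le n^{-b}$, then $\breve K\to K$. This holds for any choice of $T$.*
2. *If $n^b\le\Gamma\le n^{-b}\sigma^{-2}$, then $\breve K\to K_\eta$.*
3. *If $\Gamma\ge n^b\sigma^{-2}$, then $\sup\breve K-\inf\breve K\to0$.*

*With $\widehat Q_\sigma$ in place of $\widehat Q$, we have $\breve K\to K_\eta$ whenever $\Gamma\ge n^b$.*

In case 1 the unlabeled data have no effect, and in case 3 they suppress every nonconstant function. The theorem follows from an estimate for the regularizer, proved in Section 4.

**Theorem 3.2.** *There is $\gamma_0=\gamma_0(d,p,b)>0$ such that, for $1\le B\le n^{\gamma_0}$, the following hold w.h.p., uniformly over $h\in V_B$.*

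- *(a) $\widehat{\rm reg}(h)+\|h\|_{L^2}^2\gtrsim\Gamma\sigma^2\|\nabla h\|_{L^2}^2$.*
- *(b) If $n^b\le\Gamma\le n^{-b}\sigma^{-2}$, then $\widehat{\rm reg}(h)=(1+o(1))\,\mathcal E(h)$.*
- *(c) If $\Gamma\ge n^b$, then $\widehat{\rm reg}_\sigma(h)=(1+o(1))\,\mathcal E(h)$.*

*Proof of Theorem 3.1.* Let $R_n$ and $R$ be the positive operators on $\mathcal H_K$ representing $\widehat{\rm reg}$ and $\mathcal E$. Then
$$\breve K(x,x')=\langle K(x,\cdot),(I+\eta R_n)^{-1}K(x',\cdot)\rangle_K,$$
and $K_\eta$ is obtained in the same way from $R$. Norm convergence of $R_n$ therefore gives uniform convergence of the kernel. In case 1, $\Gamma$ equals the second term in its definition, and (1) gives $\|R_n\|\to0$.

The unit ball of $\mathcal H_K$ is bounded in every $C^j$ (Steinwart and Christmann, 2008, Corollary 4.36). Take $B=n^\gamma$ with $\gamma>0$ small, and let $h_B\in V_B$ be the Fourier truncation of $h$. On the unit ball, $\mathcal E(h-h_B)$ and $\sup|h-h_B|$ decay faster than every power of $n$. By (1), so does $\widehat{\rm reg}(h-h_B)$. Hence (b) gives $\|R_n-R\|\to0$ in case 2. The same argument with (c) handles $\widehat Q_\sigma$.

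In case 3, let $h=\breve K(x,\cdot)$. Then $\|h\|_K^2+\eta\,\widehat{\rm reg}(h)=\breve K(x,x)\le C$. Applying (a) to $h_B$ gives $\|\nabla h\|_{L^2}\to0$, uniformly in $x$. Since $h$ is bounded in $C^2$, its oscillation tends to zero. Symmetry of $\breve K$ finishes the proof. □

### 3.1 Interpreting the thresholds

Informally, $\Gamma$ is the energy needed to fit arbitrary bounded values on $T$. One can use bumps as wide as the spacing $\widehat n^{-1/d}$, or spikes on single vertices, and these give the two terms of the minimum. The corrector of $h$ has size about $\sigma|\nabla h|$. Fitting $h$ with spikes must be expensive, and fitting its corrector must be cheap. Together these requirements read $1\ll\Gamma\ll\sigma^{-2}$.

Three scales from earlier work lie on the boundary of this region.

- For $p=1$, the floor is the labeling rate $\widehat n/n=r^2$ of Calder et al. (2020).
- Setting $\widehat n=1$ formally, the floor is the scale $nr^{2p}=1$ of Dunlop et al. (2018).
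- For $\widehat n=n$, the ceiling is the scale $nr^{d+2p-2}=1$ in the sufficient condition of Green et al. (2021).

In particular, Theorem 3.1 shows that the exact kernel needs degree at least $n^{(2p-2)/(d+2p-2)-o(1)}$.

#### 3.1.1 Specialization to sparse graphs

The graph has nearly-linear size when $k=n^{o(1)}$. If $\widehat n=n^{a+o(1)}$ and $\bar d=\max\{d,2p\}$, then
$$\Gamma=n^{(2p-\bar d(1-a))/d+o(1)},\qquad\sigma^2=n^{-2/d+o(1)}.$$

**Corollary 3.3.** *Let $k=n^{o(1)}$ and $\widehat n=n^{a+o(1)}$ with $0<a\le1$, and put*
$$a_-=1-\frac{2p}{\bar d},\qquad a_+=1-\frac{2(p-1)}{\bar d}.$$
*Cases 1, 2 and 3 of Theorem 3.1 hold for $a<a_-$, for $a_-<a<a_+$, and for $a>a_+$, respectively.*

For $2p\ge d$ the window is $0<a<1/p$. For every $p\ge2$ the exact kernel lies above the window. Indeed, Theorem 3.2(a) with $\widehat n=n$ gives $\|h\|_Q^2\ge n^{2(p-1)/d-o(1)}$ for each nonconstant trigonometric polynomial $h$. The subsampled regularizer is therefore consistent only when it is far from the regularizer it was designed to approximate.

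## 4 Analysis of the regularizer

We need five lemmas. Lemmas 4.1, 4.2, 4.3 and 4.5 are proved in the appendix. The first is a standard consequence of heat kernel bounds; compare Rosa and Rousseau (2024, Lemma B.13).

**Lemma 4.1.** *The following hold on $\mathcal G$.*

*(a) If $\|f\|_1\le1$ and $\|f\|^2=O(r^{-d})$, then $\langle f,(I+L)^{-1}f\rangle=O(r^{2-d}\log^2n)$.*

*(b) For $\widehat n^{-1/2}\le\theta\le1$ there is a spectral projection $\Pi$ of $L$ such that, with $H=(I-\Pi)Q^{-1}$,*
$$n\Pi_{ii}\le\theta\widehat n/2,\qquad H_{ii}\lesssim\theta^{1-p}\,\widehat n/\Gamma\qquad\text{for all }i.$$
*Moreover, with $\kappa=\theta^{-p}(\log n)^C/\Gamma$, every $f$ satisfies*
$$\|f\|_\infty^2\le\theta\widehat n\,\big(\|f\|^2+\kappa\|f\|_Q^2\big).\tag{2}$$

Put $\epsilon=\log^3n/\sqrt k$, so that $\epsilon\to0$ and $\epsilon r=\sigma\log^3n$. Define the drift at vertex $i$ and the mean eigenvalue at frequency $\xi$ by
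$$\beta_i=\frac{c_d}{kr^2}\sum_{j\sim i}(x_j-x_i),\qquad \lambda_\xi=\frac{c_d(n-1)}{kr^2}\int_{|y|\le r}(1-\cos2\pi\xi\cdot y)\,dy.$$
Then $0\le\lambda_\xi\le4\pi^2|\xi|^2$ and $\lambda_\xi=4\pi^2|\xi|^2(1+O(r^2|\xi|^2+1/n))$. Apply Bernstein's inequality to the first-order Taylor remainders of $e_\xi$, which are $O(r^2|\xi|^2)$ on edges. It shows that w.o.p., for all $i$,
$$(Le_\xi)_i=-\beta_i\cdot\nabla e_\xi(x_i)+\lambda_\xi e_\xi(x_i)+O(\epsilon|\xi|^2).\tag{3}$$

**Lemma 4.2.** *Let $0<t\le1$, $U=(I+tL)^{-1}$ and $|\xi|\le t^{-1/2}$. There is a number $m$ with $|m|\le1$ such that w.o.p., uniformly in $t$ and $\xi$,*
$$\|Ue_\xi-me_\xi\|_\infty\le\epsilon r/\sqrt t,\qquad m(1+t\lambda_\xi)=1+O\big(\epsilon r/\sqrt t+\epsilon\sqrt t\,|\xi|\big).$$

Armstrong and Venkatraman (2023) obtain errors of order $r$, up to logarithms, at constant mean degree. We need the dependence on $k$, and give a direct proof by the sensitivity method of Naddaf and Spencer (1998) and Gloria and Otto (2011). Since $U$ is a stochastic matrix, the lemma implies that for each fixed polynomial $F$,
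$$\|F(U)e_\xi-F(m)e_\xi\|_\infty\le C_F\,\epsilon r/\sqrt t.\tag{4}$$

**Lemma 4.3.** *Let $B\le n^{\gamma_0}$ with $\gamma_0$ small. W.h.p. there is a linear decomposition $h=u_h+v_h$ of the sample values of $h\in V_B$ such that*
$$\|u_h\|_Q^2=(1+o(1))\,\mathcal E(h),\qquad\|(I+L)^pu_h\|\lesssim\|h\|_{L^2},$$
$$\|v_h\|_\infty\lesssim\sigma\|\nabla h\|_{L^2},\qquad\|Lv_h\|\ge c\,\sigma r^{-2}\|\nabla h\|_{L^2}.$$
*For $h=e_\xi$ one has $\|v_h\|_\infty\le C\epsilon r|\xi|$.*

The next lemma follows the least squares argument of Cohen et al. (2013).

**Lemma 4.4.** *Let $P$ be a positive semi-definite form on $\mathbb C^n$, independent of $T$, such that $\|g\|_\infty^2\le\widehat n(\log n)^{-2}(\|g\|^2+P(g))$ for all $g$. Then w.h.p., for all $g$,*
$$\|g\|^2\le2\|g\|_T^2+P(g),\qquad\|g\|_T^2\le2\|g\|^2+P(g).$$

*Proof.* Suppose $\widehat n$ matrices are drawn without replacement from a family of positive semi-definite $n\times n$ matrices with mean $I$ and norms at most $M$. Their average has spectrum in $[\frac12,\frac32]$ except with probability $2ne^{-c\widehat n/M}$ (Tropp, 2011, Theorem 2.2). Apply this to the forms $|g_i|^2+P(g)$, in a basis orthonormal for $\|g\|^2+P(g)$, with $M=1+\widehat n/\log^2n$. □

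**Lemma 4.5.** *Let $\Gamma_*=\max\{\widehat{\rm reg}(y):\|y\|_\infty\le1\}$. W.h.p.*
$$\Gamma_*\le n^{o(1)}\big(\Gamma+r^{-2p}\,\widehat n^2\sigma^d/n\big).$$
*The second term may be omitted if $\widehat n^2\sigma^d\le n^{-b}$.*

*Proof of Theorem 3.2.* Let $A=(B\log n)^C\ge\log n$ dominate the factors hidden in Lemma 4.3. Taking $\gamma_0$ small makes $A$ at most any prescribed positive power of $n$.

(a) For $p=1$ we have $\Gamma\sigma^2\le1$, and the claim follows from $\|\nabla h\|_{L^2}\le2\pi B\|h\|_{L^2}$. Let $p\ge2$. Take $\theta=A^{-4}\log^{-3}n$ in (2), so that $\kappa\lesssim1/\Gamma$, and define
$$P(g)=\min_{h\in V_B}\big\{\kappa\|g+v_h\|_Q^2+A^{-2}\sigma^2\|\nabla h\|_{L^2}^2\big\}.$$
A minimizer satisfies $\|v_h\|_\infty^2\le A^4P(g)$. Applying (2) to $g+v_h$ gives
$$\|g\|_\infty^2\le8\theta\widehat nA^4\big(\|g\|^2+P(g)\big),$$
so Lemma 4.4 applies to $P$.

Now let $\|\nabla h\|_{L^2}=1$, let $f$ be the least energy interpolant of $h$, and put $w=f-u_h$. The vector $w-v_h=f-h$ vanishes on $T$. Hence
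$$\|w-v_h\|^2\le\kappa\|w\|_Q^2+\sigma^2/A^2.$$
If $\kappa\|w\|_Q^2\ge\sigma^2/A^2$, then $\|w\|_Q^2\gtrsim\Gamma\sigma^2$. Otherwise $\|w-v_h\|\le2\sigma/A$. In that case $\|w\|\le2A\sigma$, and $\|Lw\|\ge c\sigma r^{-2}$ because $\|L\|\le Cr^{-2}$ and $A\to\infty$. Hölder's inequality over the spectrum of $L$ then gives
$$\|w\|_Q^2\ge\|Lw\|^p/\|w\|^{p-2}\gtrsim\sigma^2r^{-2p}\ge\Gamma\sigma^2.$$
In both cases (a) follows from $\|w\|_Q^2\le2\,\widehat{\rm reg}(h)+2\|u_h\|_Q^2$.

(c) Let $\|h\|_{L^2}=1$, so that $\mathcal E(h)\ge1$. Choosing $f=u_h$ gives
$$\widehat{\rm reg}_\sigma(h)\le\|u_h\|_Q^2+\|v_h\|_\infty^2/\sigma=\|u_h\|_Q^2+o(1).$$
For the reverse inequality, write an arbitrary $f$ as $u_h+w$ and put $z=\|f-h\|_T$. Use (2) with $\theta=\log^{-2}n$, and Lemma 4.4 with $P=\kappa\|\cdot\|_Q^2$, to obtain
$$\|w\|\le2z+2\|v_h\|_\infty+\sqrt\kappa\,\|w\|_Q.$$
Since $\|(I+L)^pu_h\|\le A$, completing squares gives
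$$\begin{aligned}\|f\|_Q^2+z^2/\sigma&\ge\|u_h\|_Q^2-2A\|w\|+\|w\|_Q^2+z^2/\sigma\\&\ge\|u_h\|_Q^2-4A\|v_h\|_\infty-A^2\kappa-4A^2\sigma.\end{aligned}$$
The last three terms are $o(1)$ when $\Gamma\ge n^b$.

(b) The lower bound follows from (c). For the upper bound, the triangle inequality gives
$$\widehat{\rm reg}(h)^{1/2}\le\|u_h\|_Q+\Gamma_*^{1/2}\|v_h\|_\infty,\tag{5}$$
so it suffices to show $\Gamma_*\le n^{o(1)}\Gamma$. If $\Gamma=r^{-2p}\widehat n/n$, this is (1). That equality always holds when $2p\le d$. Otherwise $\Gamma=\widehat n^{2p/d}$ and $p\ge2$. Then $\widehat n^2\sigma^d\le(\Gamma\sigma^2)^{d/2}\le n^{-b}$, and Lemma 4.5 applies. □

### 4.1 Chosen subsamples and rescaled regularizers

One might try to evade the ceiling by selecting points where the corrector is small. A counting argument limits every such strategy.

**Theorem 4.6.** *W.h.p., every set $T$ of size $\widehat n$ satisfies*
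$$\max_{l\le d}\widehat{\rm reg}(\chi_l)\gtrsim\Gamma\,(r/k)^2\,(\widehat n/n)^{2/d}.$$

In the setting of Corollary 3.3 the right side diverges once $a>1-2(p-1)/(\bar d+2)$. For $2p\ge d$, no selection rule is therefore consistent for $\mathcal E$ when $a>2/(p+1)$.

*Proof.* Fix $T$ and the points outside $T$, and let $x_T$ vary.

We first count the labeled graphs that occur on $\mathcal G$. There are at most $(C/r)^{d\widehat n}$ ways to assign the points of $T$ to cells. An assignment leaves at most $Ck\widehat n$ undecided edges, each determined by the sign of a quadratic in $d\widehat n$ variables. By Warren (1968), $N\ge v$ quadratics in $v$ variables take at most $(8eN/v)^v$ sign patterns without zeros. Zeros have probability zero, so we need consider at most $(Ck/r)^{d\widehat n}$ graphs.

Fix one of them and put $G=Q^{-1}|_{T\times T}$. Lemma 4.1(b) with $\theta=1/\log n$ writes $G=G_0+G_1$ with both terms positive semi-definite. Here $\|G_0\|\le n$ and $\operatorname{rank}G_0\le\widehat n/\log n$, and the diagonal of $G_1$ is at most $\nu=(\log n)^C\widehat n/\Gamma$. By Hadamard's inequality,
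$$\det G\le\det(\nu I+G_1)\det(I+G_0/\nu)\le(2\nu)^{\widehat n}(1+n/\nu)^{\widehat n/\log n}\le(C\nu)^{\widehat n}.$$
The ellipsoid $\Omega=\{y\in\mathbb R^T:y^\top G^{-1}y\le E\}$ thus has volume at most $(C\nu E/\widehat n)^{\widehat n/2}$.

Let $S$ be the set of $s\in(\mathbb R/\mathbb Z)^T$ for which $y=(e^{2\pi\mathrm is_j})_j$ satisfies $y^*G^{-1}y\le E$. For every phase $\vartheta$, the map $s\mapsto(\cos2\pi(s_j+\vartheta))_j$ sends $S$ into $\Omega$ and is at most $2^{\widehat n}$-to-one. Its Jacobian is $\prod_j2\pi|\sin2\pi(s_j+\vartheta)|$. By Jensen's inequality the average of this over $\vartheta$ is at least $\pi^{\widehat n}$. Hence $\operatorname{vol}S\le\operatorname{vol}\Omega$.

If this graph occurs and $\max_l\widehat{\rm reg}(\chi_l)\le E$, then each of the $d$ coordinate vectors of $x_T$ lies in $S$. Summing over graphs and over $T$, the probability that $\mathcal G$ holds and some $T$ has this property is at most
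$$\Big(\frac{en}{\widehat n}\Big)^{\widehat n}\Big(\frac{Ck}r\Big)^{d\widehat n}\Big(\frac{E(\log n)^C}\Gamma\Big)^{d\widehat n/2}.$$
This is at most $2^{-\widehat n}$ for $E=\Gamma(r/k)^2(\widehat n/n)^{2/d}(\log n)^{-C'}$ with $C'$ large. □

One might also try to compensate by letting $\eta$ depend on the data. Inside the window, $\widehat{\rm reg}(e_\xi)/\widehat{\rm reg}(\chi_1)$ has order $|\xi|^{2p}$ for $1\le|\xi|\le n^{\gamma_0}$. This ratio is unchanged by rescaling, and outside the window it grows too slowly.

**Theorem 4.7.** *In the setting of Corollary 3.3, exclude the case in which both $a=1/2$ and $p>d$. There is $\gamma>0$ such that w.h.p., for all $1\le|\xi|\le n^\gamma$,*
$$\frac{\widehat{\rm reg}(e_\xi)}{\widehat{\rm reg}(\chi_1)}\le\begin{cases}n^{o(1)}&\text{if }a<a_-,\\ n^{o(1)}|\xi|^2&\text{if }a>a_+.\end{cases}$$

Above the ceiling, the $p$-th power thus separates these frequencies no better than a first-order regularizer. The proof is in the appendix.

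## 5 Conclusions

For higher-order graph regularizers, the subsample size determines which kernel is obtained in the limit. We have found the exact exponents of the consistent range for random subsamples. The floor cannot be lowered by any choice of subsample. The ceiling is caused by exact interpolation, and it disappears when $\widehat Q$ is replaced by $\widehat Q_\sigma$.

Our results concern uniform data on the torus and unweighted radius graphs, and they do not cover the two critical exponents themselves. For the best chosen subsample with $2p\ge d$, the largest exponent at which the regularizer can be consistent lies between $1/p$ and $2/(p+1)$. We have not determined it.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $f_S$ be the mean of $f$ over a cell $S$. For face-adjacent cells $S,S'$,
$$\sum_{i\in S}|f_i-f_S|^2\le\frac Ck\sum_{i,j\in S}|f_i-f_j|^2,\qquad|f_S-f_{S'}|^2\le\frac C{k^2}\sum_{i\in S,\,j\in S'}|f_i-f_j|^2,$$
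and all nonzero terms on the right come from edges. Group the cells into cubes of dyadic side $\ell\in[\ell_0,1]$. In each cube, the Poincaré inequality for a grid gives
$$\sum_S|f_S|^2\le C(\ell/\ell_0)^2\sum_{S,S'\text{ adjacent}}|f_S-f_{S'}|^2+(\ell_0/\ell)^d\Big(\sum_S|f_S|\Big)^2.$$
Summing these inequalities yields
$$\|f\|^2\le C\ell^2\langle f,Lf\rangle+C\ell^{-d}\|f\|_1^2.$$

Let $\|f\|_1\le1$ and $y(s)=\|e^{-sL}f\|^2$. The heat flow contracts $\|\cdot\|_1$, so $y'\le-c\ell^{-2}(y-C\ell^{-d})$. As $y(0)\le n$, we get $y(s)\le C\ell^{-d}+ne^{-cs/\ell^2}$. Choosing $\ell^2$ of order $\min\{1,cs/\log n\}$ gives
$$\|e^{-sL}f\|^2\le C\big(1+(s^{-1}\log n)^{d/2}\big)\qquad\text{for }s\ge s_0:=Cr^2\log n.\tag{6}$$

For (a), write $\langle f,(I+L)^{-1}f\rangle=\int_0^\infty e^{-s}\|e^{-sL/2}f\|^2ds$. Bound the integrand by $\|f\|^2$ for $s\le2s_0$, and use (6) afterwards.

For (b), let $\Pi_\lambda$ project onto the eigenvalues at most $\lambda$. Taking $f=n\mathbf 1_i$ and $s=1/\lambda$ in (6) gives
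$$n(\Pi_\lambda)_{ii}\le C(\lambda\log n)^{d/2}\qquad\text{for }1\le\lambda\le1/s_0.$$
Choose $\Pi=\Pi_\lambda$ with $\lambda=\min\{1/s_0,\ c(\theta\widehat n)^{2/d}/\log n\}$. This gives the bound on $\Pi_{ii}$. To bound $H_{ii}$, sum over dyadic ranges of eigenvalues up to $1/s_0$, and note that larger eigenvalues contribute at most $ns_0^p$. Since $s_0^{-d/2}\le n$, we obtain
$$H_{ii}\lesssim(\theta\widehat n)^{1-2p/d}+nr^{2p}\le2\theta^{1-p}\,\widehat n/\Gamma.$$
Finally, Cauchy–Schwarz gives $|f_i|\le(n\Pi_{ii})^{1/2}\|f\|+H_{ii}^{1/2}\|f\|_Q$, which proves (2). □

### A.2 Proof of Lemma 4.2

Let $u=Ue_\xi$ and $Z_i=\overline{e_\xi(x_i)}\,u_i$, so $|Z_i|\le1$. Translating all points together leaves $Z_i$ unchanged. Hence $m=\mathbb E[Z_1\mid x_1]$ is a constant. Put
$$D=\max_i|Z_i-m|,\qquad\Lambda=r/\sqrt t+D.$$
Across an edge, $|u_i-u_j|\le2\pi r|\xi|+2D\le7\Lambda$.

*Deleting a point.* Work on $\mathcal G$. Let $\tau=kr^2/(c_dt)$ and $M=\tau(I+tL)$, which is $\tau I$ plus the unscaled Laplacian. Then $Mu=\tau e_\xi$. Let $\tilde u$ solve this equation, with the same $\tau$, after vertex $z$ is deleted, and set $\tilde u_z=u_z$. For $i\ne z$ let $g=M^{-1}\mathbf 1_i$. Pairing $g$ with $M\tilde u-\tau e_\xi$ gives
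$$\tilde u_i-u_i=\sum_{j\sim z}(g_j-g_z)(\tilde u_j-\tilde u_z)+\tau g_z\big(u_z-e_\xi(x_z)\big).\tag{7}$$

With $d_i$ the degree of $i$, we have
$$g=\frac{\mathbf 1_i}{\tau+d_i}+g',\qquad g'=M^{-1}\nu,\qquad\nu=\frac1{\tau+d_i}\sum_{j\sim i}\mathbf 1_j.$$
Since $M\succeq c_d^{-1}kr^2(I+L)$, Lemma 4.1(a) applied to $n\nu$ gives $g'^\top Mg'\le Ck^{-2}\log^2n$. Define
$$s_{iz}^2=k^{-2}\,\mathbb 1[i\sim z]+k\Big(\sum_{j\sim z}(g'_j-g'_z)^2+\tau (g'_z)^2\Big).$$
Then $\sum_zs_{iz}^2\le Ck^{-1}\log^2n=o(1)$. Apply Cauchy–Schwarz in (7), using $\sqrt\tau\le C\sqrt k\,\Lambda$:
$$|\tilde u_i-u_i|\le Cs_{iz}\big(\Lambda+\|\tilde u-u\|_\infty\big).$$
Maximizing over $i$ shows $\|\tilde u-u\|_\infty\le\Lambda$. If $Y_z$ denotes the change in $Z_1$ caused by deleting $z\ge2$, it follows that
$$\sum_z|Y_z|^2\le C\Lambda^2k^{-1}\log^2n\quad\text{on }\mathcal G.$$
Off $\mathcal G$ this sum is at most $4n$.

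*Concentration.* Let $\mathbb E_z$ condition on $x_1,\dots,x_z$. Up to sign, the martingale differences of $Z_1-m$ are $\Delta_z=\mathbb E_zY_z-\mathbb E_{z-1}Y_z$. For $q\ge2$ we use the inequality of Burkholder (1988) and the dual form of Doob's inequality:
$$\Big\|\sum_z\Delta_z\Big\|_{L^q}\le q\Big\|\sum_z|\Delta_z|^2\Big\|_{L^{q/2}}^{1/2},\qquad\Big\|\sum_z\mathbb E_za_z\Big\|_{L^{q/2}}\le\frac q2\Big\|\sum_za_z\Big\|_{L^{q/2}}\quad(a_z\ge0).$$
The second also holds with $\mathbb E_{z-1}$. Take $q=\log n$. By exchangeability,
$$\|D\|_{L^q}\le e\|Z_1-m\|_{L^q}\le\frac{C\log^{5/2}n}{\sqrt k}\Big(\frac r{\sqrt t}+\|D\|_{L^q}\Big)+Cq^{3/2}\sqrt n\,\Pr(\mathcal G^c)^{1/q}.$$
The last term decays faster than every power of $n$, and the coefficient of $\|D\|_{L^q}$ on the right is $o(1)$. Thus $\|D\|_{L^q}\le C\sigma t^{-1/2}\log^{5/2}n$. Markov's inequality gives
$$\Pr(D>\epsilon r/\sqrt t)\le(C/\sqrt{\log n})^{\log n}.$$

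*The value of $m$.* Since $\sum_i\beta_i=0$, equation (3) gives $\langle e_\xi,Le_\xi\rangle=\lambda_\xi+O(\epsilon|\xi|^2)$. Cauchy–Schwarz for the form of $L$ gives $|\langle e_\xi,L(u-me_\xi)\rangle|\le C|\xi|D/r$. Substituting both in $\langle e_\xi,(I+tL)u\rangle=1$ proves the second claim. □

### A.3 Proof of Lemma 4.3

For constant $h$ put $u_h=h$. For $0<|\xi|\le B$, take $t=|\xi|^{-2}$ in Lemma 4.2. Then $|m|\ge c$, and
$$\mu_\xi:=(m^{-1}-1)/t=\lambda_\xi+O(\epsilon|\xi|^2).$$
Define $u_{e_\xi}=m^{-p}U^pe_\xi$ and extend linearly. Since $LU=(I-U)/t$, equation (4) gives
$$\|L^ju_{e_\xi}-\mu_\xi^je_\xi\|_\infty\le C\epsilon r|\xi|^{2j+1},\qquad0\le j\le p.\tag{8}$$
This proves the upper bounds on $v_h$ and $(I+L)^pu_h$. By Hoeffding's inequality, w.o.p. $|\langle e_\xi,e_\zeta\rangle|\le n^{-1/2}\log n$ for all distinct $\xi,\zeta$ in the band. Together with (8) and $\mu_\xi=(1+o(1))4\pi^2|\xi|^2$, this gives $\|u_h\|_Q^2=(1+o(1))\mathcal E(h)$.

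It remains to bound $Lv_h$ from below. By (3) and (8),
$$|(Lv_h)_i+\beta_i\cdot\nabla h(x_i)|\lesssim k^{-1/2}\|\nabla h\|_{L^2}.\tag{9}$$
We have $\mathbb E[\beta_i\beta_i^\top\mid x_i]=s^2I$, where $s^2=2c_d(1-1/n)/(kr^2)$. Thus $s$ has order $\sigma r^{-2}$. The matrix
$$S_\zeta=\frac1n\sum_ie_\zeta(x_i)\beta_i\beta_i^\top$$
has mean $s^2I$ for $\zeta=0$ and mean zero otherwise.

By Bernstein's inequality, $\max_i|\beta_i|\le s\log n$ w.o.p. On $\mathcal G$, deleting a point removes one term of $S_\zeta$ and changes at most $Ck$ drifts, each by at most $Cs/\sqrt k$. W.o.p. it therefore changes $S_\zeta$ by at most $Cs^2\sqrt k\,(\log n)/n$. The Efron–Stein inequality bounds the variance of each entry by $Cs^4r^d\log^2n$.

By Chebyshev's inequality, w.h.p. $\|S_\zeta-\mathbb ES_\zeta\|\le s^2\sqrt r$ for all $|\zeta|\le2B$. Expanding $\nabla h$ in Fourier modes gives
$$\frac1n\sum_i|\beta_i\cdot\nabla h(x_i)|^2=\big(1+O(B^d\sqrt r)\big)s^2\|\nabla h\|_{L^2}^2.$$
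The error in (9) is negligible in comparison, because $k^{-1/2}=O(rs)$. □

### A.4 Proof of Lemma 4.5

Fix a small $\gamma>0$. Multiplicative constants may depend on $\gamma$, but constants in exponents do not. Put
$$\delta=\widehat n^{-1/d},\qquad\ell=\delta n^{-\gamma},\qquad\sqrt t=\delta n^{-2\gamma}.$$
By (1), it suffices to prove the lemma with $\delta^{-2p}$ in place of $\Gamma$ and $n^{C\gamma}$ in place of $n^{o(1)}$. If $\sqrt t<r$, then (1) already does so. Assume $\sqrt t\ge r$.

*Interpolation on the torus.* As $\widehat n\ell^d=n^{-\gamma d}$, w.h.p. every ball of radius $2\ell$ contains at most $C$ points of the subsample. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. For $i\in T$ define
$$\phi_i(x)=\psi\Big(\frac{x-x_i}\ell\Big)\prod_j\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad w_i=\prod_j\frac\ell{|x_i-x_j|},$$
where $j$ runs over the other members of $T$ within distance $\ell$ of $x_i$. On $T$ we have $\phi_i=\mathbf 1_i$. Derivatives of $\phi_i$ of order $j$ are at most $C_jw_i\ell^{-j}$. Its Fourier coefficients therefore satisfy $\sum_\xi|c_\xi|(1+\ell|\xi|)^N\le C_Nw_i$ for each $N$. For fixed $0<q<d$, independence gives
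$$\mathbb Ew_i^q\le(1+C_q\ell^d)^{\widehat n}\le C.\tag{10}$$

*Transfer to the graph.* Let $N=\lceil1/\gamma\rceil$ and $J=I-(I-U^p)^N$. The spectral theorem gives
$$\|Jf\|_Q^2\le N^2t^{-p}\|f\|^2.\tag{11}$$
For $|\xi|\le t^{-1/2}$, Lemma 4.2 gives $|1-m|\le C(\sqrt t|\xi|+\epsilon r/\sqrt t)$. Hence by (4),
$$\|e_\xi-Je_\xi\|_\infty\le C\big((\sqrt t\,|\xi|)^N+\epsilon r/\sqrt t\big).$$
For larger $|\xi|$ this holds because $U$ is stochastic. Summing the Fourier series and using $\sigma\ge n^{-1/2}$, we obtain
$$\|\phi_i-J\phi_i\|_\infty\le w_i\,n^{3\gamma}\sigma/\delta.$$
Call $i$ *good* if $w_i\le W:=n^{-4\gamma}\delta/\sigma$, and *bad* otherwise. For good $i$ the error is at most $n^{-\gamma}$.

The error is also local. The spectrum of $I+tL$ lies in $[1,Ct/r^2]$, so $U$ is within $2e^{-cjr/\sqrt t}$ of a polynomial in $L$ of degree less than $j$. As in Demko et al. (1984), this gives $U_{ii'}\le2e^{-c|x_i-x_{i'}|/\sqrt t}$. Since $\ell=n^\gamma\sqrt t$, for good $i$ we have $|J\phi_i|\le n^{-2}$ at distance more than $2\ell$ from $x_i$.

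Consequently the linear map
$$\Phi y=\sum_{i\text{ good}}y_iJ\phi_i+\sum_{i\text{ bad}}y_i\mathbf 1_i$$
satisfies $\|(\Phi y)|_T-y\|_\infty\le\frac12\|y\|_\infty$. By a Neumann series, every vector on $T$ bounded by one equals $(\Phi y)|_T$ for some $y$ with $\|y\|_\infty\le2$.

*Energy.* By (10), Markov's inequality and $W\le n$, w.h.p.
$$\sum_{i\text{ good}}w_i^2\le W^\gamma\sum_{i\in T}w_i^{2-\gamma}\le n^{2\gamma}\widehat n.$$
The supports of the $\phi_i$ have bounded overlap, and on $\mathcal G$ each contains at most $Cn\ell^d$ sample points. By (11), the first sum in $\Phi y$ has energy at most $Ct^{-p}\ell^dn^{2\gamma}\widehat n\le n^{C\gamma}\delta^{-2p}$.

The second sum has energy at most $Cr^{-2p}/n$ times the number of bad indices. By (10), that number has expectation at most $C\widehat nW^{\gamma-d}\le n^{C\gamma}\widehat n^2\sigma^d$. Markov's inequality gives the stated bound. If $\widehat n^2\sigma^d\le n^{-b}$ and $\gamma$ is small, then w.h.p. no index is bad. □

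### A.5 Proof of Theorem 4.7

Let $a<a_-$. By (1), $\widehat{\rm reg}(e_\xi)\le C\Gamma$. If $f$ interpolates $\chi_1$, then Lemma 4.4 and (2) with $\theta=\log^{-2}n$ give $1=\|f\|_T^2\le(2+\kappa)\|f\|_Q^2$. Hence $\widehat{\rm reg}(\chi_1)\gtrsim\Gamma$, which proves the first case.

Let $a>a_+$. Theorem 3.2(a) with $B=1$ gives $\widehat{\rm reg}(\chi_1)\ge n^{-o(1)}\Gamma\sigma^2\ge n^c$. By (5) and Lemma 4.3,
$$\widehat{\rm reg}(e_\xi)\le C|\xi|^{2p}+n^{o(1)}\Gamma_*\sigma^2|\xi|^2.$$
For small $\gamma$ the first term is at most $n^c$. It remains to show that $\Gamma_*\sigma^2\le n^{o(1)}\widehat{\rm reg}(\chi_1)$.

The second term in Lemma 4.5 is $n^{o(1)}r^{-2p}(\widehat n/n)^2$. It is absent if $a<1/2$, and it is at most $n^{o(1)}\Gamma$ if $p\le d$. We may therefore assume $a>1/2$, and must prove
$$\widehat{\rm reg}(\chi_1)\ge n^{-o(1)}\sigma^2r^{-2p}(\widehat n/n)^2.\tag{12}$$

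Put $\rho=r/k^2$. Call a pair in $T$ *close* if its displacement is within $\rho/2$ of $\pm(\rho,0,\dots,0)$. These events are pairwise independent on the torus, so w.h.p. the number of close pairs has order $\widehat n^2\rho^d=n^{2a-1-o(1)}$.

Discard a close pair if a third sample point is adjacent to exactly one of its members, or lies within $2\rho$ of either. This has conditional probability $O(nr^{d-1}\rho)=O(1/k)$. By Markov's inequality, w.h.p. most close pairs remain.

The remaining pairs are disjoint. For each of them, $\mathbf 1_i-\mathbf 1_j$ is an eigenvector of $L$ with eigenvalue at least $cr^{-2}$, and $|\chi_1(x_i)-\chi_1(x_j)|\ge c\rho$. Each such pair therefore contributes at least $cr^{-2p}\rho^2/n$ to the energy of any interpolant of $\chi_1$. Since $\rho=n^{-o(1)}\sigma$, summing gives (12). □
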